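# Worst-Case Stagnation of Euclidean GMRES with Robust Block Preconditioners for Poroelasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Gaspar, Hu, Ohm, Rodrigo, and Zikatanov constructed block diagonal and block triangular preconditioners for a bubble-stabilized discretization of Biot's model, and showed that they are robust in a weighted norm. We determine how much of this robustness remains when GMRES uses the Euclidean inner product. Our results concern exact block solves, worst-case right-hand sides, and quasi-uniform meshes in two or three dimensions. First, if the clamped and traction boundaries meet (along a segment in three dimensions), then for any fixed physical parameters GMRES can make no progress at all for $c\log(1/h)$ steps, however the three fields are scaled. Second, on nonobtuse meshes $O(\log(1/h))$ steps suffice for every piecewise constant scalar permeability, whatever its jumps. Third, for any inner product chosen in advance, there is a strongly anisotropic, piecewise constant permeability for which GMRES stagnates for a number of steps proportional to the number of unknowns. The results cover the full bubble and the bubble-eliminated systems, with left or right preconditioning.

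## 1. Introduction

Biot's model describes the slow deformation of a fluid-saturated elastic body $\Omega\subset\mathbb R^d$, $d=2,3$. In its three-field form, the displacement $u$, the pressure $p$, and the Darcy velocity $w$ satisfy

$$
\begin{aligned}
\text{momentum balance:}&\quad -\operatorname{div}\big(2\mu\,\varepsilon(u)+\lambda(\operatorname{div}u)I\big)+\alpha\nabla p=\rho g,\\
\text{fluid mass balance:}&\quad \partial_t\big(M^{-1}p+\alpha\operatorname{div}u\big)+\operatorname{div}w=f,\\
\text{Darcy's law:}&\quad \mu_fK^{-1}w+\nabla p=\rho_fg .
\end{aligned}
$$

Here $\lambda,\mu$ are the Lamé coefficients, $\alpha$ is the Biot–Willis constant, $M$ is the Biot modulus, $\mu_f$ is the fluid viscosity, and $K$ is the permeability.

These coefficients differ widely between materials, and preconditioners that are insensitive to them have been developed for several formulations [7, 8]. Adler et al. [1] treat the stabilized P1–RT0–P0 scheme of [14], both before and after its bubble unknowns are eliminated. Using the framework of [9], they obtain norm-equivalent diagonal preconditioners and field-of-values-equivalent triangular ones.

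The resulting GMRES bound requires an inner product built from the diagonal preconditioner. Standard implementations use the Euclidean inner product, perhaps after rescaling the equations. The experiments in [1] mention no weighted inner product, and they show iteration counts that level off as the mesh is refined or a permeability jump is increased. It is therefore natural to ask whether the theory extends to the Euclidean case.

Earlier work leaves this question open. For additive Schwarz methods, Cai and Zou [3] showed that the Euclidean field of values can contain zero, and Sarkis and Szyld [15] transferred weighted bounds to the Euclidean norm at the price of $O(\log(1/h))$ additional steps. Matalon and Spillane [11] showed that Euclidean and weighted GMRES can have unrelated convergence curves, for matrices or weights designed for that purpose. An example of stagnation under operator preconditioning, built from unitary blocks on $\ell^2$, appears in [19]. We know of no earlier lower bound for the preconditioners of [1].

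We show that the extension is false, and we find the true orders. Let $N$ be the number of unknowns. With all parameters other than $K$ fixed, the worst-case number of Euclidean GMRES steps needed to halve the residual is as follows.

| Permeability | Quasi-uniform meshes | Steps |
|---|---|---|
| any fixed $K$ | arbitrary | $\Theta(\log(1/h))$ |
| worst piecewise constant scalar $K$ | nonobtuse | $\Theta(\log(1/h))$ |
| worst piecewise constant tensor $K$ | arbitrary | $\Theta(N)$ |

In both lower bounds the iterates do not move at all, so restarted GMRES fails outright. The logarithmic bound assumes a junction between the clamped and traction boundaries, and it holds for every scaling of the three fields. The linear bound allows unbounded anisotropy and contrast, and it holds for every inner product that does not depend on $K$.

Section 2 recalls the discretization and gives a criterion for stagnation. Sections 3 and 4 study the dependence on the mesh size and on the permeability, and Section 5 concludes. The longest proof is in Appendix A.

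## 2. Three-Field Discretization and its Preconditioners

Let $\Omega$ be a connected Lipschitz polygon or polyhedron. Its boundary is divided into two nonempty polytopal parts. On $\Gamma_c$ we impose $u=0$ and $w\cdot n=0$, and on $\Gamma_t$ the traction and the pressure vanish. The meshes are simplicial, shape regular, and quasi-uniform, have size $h\le1/2$, and resolve this division.

We fix constants $\lambda\ge0$ and $\mu,\alpha,M,\mu_f>0$, and a time step $\tau>0$. The field $K$ is symmetric, bounded, and uniformly positive definite. Generic constants $C,c>0$ may depend on the geometry, the mesh regularity, and the fixed parameters. They never depend on $h$, and they depend on $K$ only where we say so. We write $\|\cdot\|$ and $\|\cdot\|_s$ for the $L^2$ and $H^s$ norms. For a symmetric positive definite (SPD) matrix $Z$, we put $\langle x,y\rangle_Z=y^TZx$, with norm $\|\cdot\|_Z$.

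The displacement space $V_h=V_{h,1}\oplus V_b$ consists of continuous piecewise linear fields and normal bubbles on the faces outside $\Gamma_c$. The pressure is piecewise constant, and the velocity lies in the lowest order Raviart–Thomas space RT0. We identify functions with their coefficient vectors in the standard bases. Each of the three $L^2$ mass matrices then has a bounded condition number.

As in [1], the matrices $A_u$, $B_u$, $B_w$, $M_p$, $M_w$ represent the forms

$$
a(u,v)=2\mu(\varepsilon(u),\varepsilon(v))+\lambda(\operatorname{div}u,\operatorname{div}v),\quad -(\operatorname{div}u,q),\quad -(\operatorname{div}w,q),\quad (p,q),\quad(\mu_fK^{-1}w,r).
$$

Subscripts $b$ and $l$ select bubble and linear blocks. Replacing $A_{bb}$ by $D_{bb}=(d+1)\operatorname{diag}A_{bb}$ turns $A_u$ into $A_u^D$. We also set

$$
\zeta^2=\lambda+\frac{2\mu}d,\qquad c_p=\Big(\frac{\alpha^2}{\zeta^2}+\frac1M\Big)^{-1},\qquad P_0=c_p^{-1}M_p,
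$$

$$
G=\tau B_w,\qquad F=\tau M_w,\qquad H=F+G^TP_0^{-1}G .
$$

### 2.1. Full Bubble and Bubble-Eliminated Systems

Both systems of [1], and their diagonal preconditioners, have the form

$$
\mathcal A=\begin{pmatrix}A&B^T&0\\-B&E&-G\\0&G^T&F\end{pmatrix},\qquad
\mathcal P_D=\begin{pmatrix}A&0&0\\0&P&0\\0&0&H\end{pmatrix},
$$

where $E=M^{-1}M_p+L_b$ and $P=P_0+L_b$. For the full bubble system, $A=A_u$, $B=\alpha B_u$, and $L_b=0$. For the bubble-eliminated system,

$$
A=A_{ll}-A_{bl}^TD_{bb}^{-1}A_{bl},\qquad B=\alpha(B_l-B_bD_{bb}^{-1}A_{bl}),\qquad L_b=\alpha^2B_bD_{bb}^{-1}B_b^T .
$$

Adding the strictly lower or strictly upper block triangle of $\mathcal A$ to $\mathcal P_D$ gives $\mathcal P_L$ or $\mathcal P_U$. The six exact preconditioners of [1] are the inverses of these matrices. Below, $\mathcal P$ denotes any one of them, and $\|x\|_*=\|x\|_{\mathcal P_D}$ is the weighted norm of [1].

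We use the following standard facts about the displacement space; see [14]. The splitting $v=v_l+v_b$ is $H^1$-stable, and $V_h$ is Stokes stable with piecewise constant pressures. Also, $A_{bb}\preceq D_{bb}$, $\|v_b\|\le Ch\|v_b\|_1$, and $\|v_b\|_{D_{bb}}\le C\zeta\|v_b\|_1$. The constants in these facts depend only on the geometry and the mesh regularity. The next lemma collects the consequences we need, which are essentially contained in [1].

**Lemma 2.1.** *Let $\Sigma=E+BA^{-1}B^T$. Then $\|u\|_A\simeq\|u\|_1$, $\|p\|_P\simeq\|p\|$, and*

$$
\beta P_0\preceq\Sigma\prec P_0\preceq P,\qquad GH^{-1}G^T\preceq P_0, \tag{2.1}
$$

*where $\beta\in(0,1)$ depends only on the geometry and the mesh regularity. The matrices $\mathcal A$ and $\mathcal P$ are isomorphisms from $\|\cdot\|_*$ to its dual norm, with bounds independent of $h$ and $K$.*

*Proof.* In the eliminated case, $\|u\|_A=\min_{v_b}\|u+v_b\|_{A_u^D}$. The norm equivalences thus follow from Korn's inequality and the facts above. Block elimination gives $\Sigma=M^{-1}M_p+\alpha^2B_u\tilde A^{-1}B_u^T$, where $\tilde A$ is $A_u$ or $A_u^D$. Stokes stability and $\|v\|_{\tilde A}\le C\zeta\|v\|_1$ yield the lower bound on $\Sigma$.

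For the upper bound, let $\Pi$ be the $L^2$ projection onto piecewise constants. Then

$$
\|v\|_{\tilde A}^2\ge 2\mu\|\operatorname{dev}\varepsilon(v)\|^2+\zeta^2\|\operatorname{div}v\|^2\ge\zeta^2\|\Pi\operatorname{div}v\|^2 .
$$

Equality forces $\varepsilon(v)=c_TI$ on each element $T$. Tangential derivatives are continuous across faces and vanish on $\Gamma_c$, so all $c_T$ vanish and $v=0$. Hence $\Sigma\prec P_0$. The last inequality in (2.1) follows from $H\succeq G^TP_0^{-1}G$.

By (2.1), every block is bounded. This bounds $\mathcal A$, $\mathcal P$, and, by substitution, $\mathcal P^{-1}$. Finally, $x^T\mathcal Ax=\|u\|_A^2+\|p\|_E^2+\|w\|_F^2$, and the second block row of $\mathcal Ax$ then controls $Gw$. This bounds $\mathcal A^{-1}$. ∎

### 2.2. Preconditioned GMRES

Let $\mathcal T=\mathcal P^{-1}\mathcal A$ for left preconditioning and $\mathcal T=\mathcal A\mathcal P^{-1}$ for right preconditioning. Given an SPD matrix $\mathcal W$ and an initial residual $r$, step $k$ of $\mathcal W$-GMRES minimizes $\|\pi(\mathcal T)r\|_{\mathcal W}$ over polynomials of degree at most $k$ with $\pi(0)=1$. The Euclidean method has $\mathcal W=I$.

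We say that the method **can stagnate for $k$ steps** if some real $r\ne0$ satisfies

$$
\langle\mathcal T^jr,r\rangle_{\mathcal W}=0,\qquad j=1,\dots,k. \tag{2.2}
$$

For the corresponding right-hand side, the first $k$ iterates equal the initial guess. If the restart length is at most $k$, then all iterates do.

It is enough to study left preconditioning. Indeed, with $\mathcal J=\operatorname{diag}(I,-I,I)$ we have $(\mathcal A\mathcal P_U^{-1})^T=\mathcal J\mathcal P_L^{-1}\mathcal A\mathcal J$. The same identity holds with $L$ and $U$ exchanged, or with both replaced by $D$. Transposition and the change $\mathcal W\mapsto\mathcal J\mathcal W^{-1}\mathcal J$ preserve the solvability of (2.2) and the operator norm of every polynomial in $\mathcal T$. In the proofs we therefore take $\mathcal T=\mathcal P^{-1}\mathcal A$.

Put $R=H^{-1}G^T$ and $(u',p',w')=(I-\mathcal T)(u,p,w)$. For $\mathcal P_D$,

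$$
u'=-A^{-1}B^Tp,\qquad Pp'=Bu+(P-E)p+Gw,\qquad w'=R(P_0^{-1}Gw-p). \tag{2.3}
$$

For $\mathcal P_L$, replace $u$ by $u'$ in the second equation and $p$ by $p'$ in the third. For $\mathcal P_U$, replace $w$ by $w'$ in the second and $p$ by $p'$ in the first. In each case $\mathcal T$ depends on $K$ only through $R$, and it does so continuously.

Both lower bounds use the following criterion. It is a version of a known result on vector-valued quadratic forms [2, Chapter 20], and we include a proof.

**Lemma 2.2.** *Suppose that for every real polynomial $q\ne0$ with $q(0)=0$ and $\deg q\le k$, the form $\langle q(\mathcal T)x,x\rangle_{\mathcal W}$ is negative definite on some subspace of dimension $k+1$. Then $\mathcal W$-GMRES can stagnate for $k$ steps.*

*Proof.* Let $Q(x)=(\langle\mathcal T^jx,x\rangle_{\mathcal W})_{j=1}^k$. Let $r$, with $\|r\|_{\mathcal W}=1$, minimize $|Q(x)|/\|x\|_{\mathcal W}^2$, and suppose that $b=Q(r)\ne0$. Apply the hypothesis to $q(z)=\sum_j b_jz^j$. The derivative $Q'(r)$ has rank at most $k$, so there is $v$ with $Q'(r)v=0$ and $b\cdot Q(v)<0$.

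Stationarity gives $2|b|^2\langle r,v\rangle_{\mathcal W}=b\cdot Q'(r)v=0$. Thus $\|r+tv\|_{\mathcal W}\ge1$, whereas $|Q(r+tv)|=|b+t^2Q(v)|<|b|$ for small $t\ne0$. This contradicts minimality. ∎

## 3. Dependence on the Mesh Size

Fix $\kappa_0\ge1$. A **field scaling** is an SPD matrix $\mathcal W=\operatorname{diag}(W_1,W_2,W_3)$ in which each block has condition number at most $\kappa_0$. The relative sizes of the three blocks are arbitrary and may depend on $h$. For suitable $\kappa_0$, this class contains the Euclidean inner product in any physical units, the mass matrices, the diagonal of $\mathcal P_D$ for a fixed $K$, and the inverses of these matrices.

**Theorem 3.1.** *Assume that $\overline\Gamma_c\cap\overline\Gamma_t$ contains a point if $d=2$, or a segment if $d=3$. Fix $K$ and $\kappa_0$. There is $c>0$, which may depend on them, such that for every field scaling $\mathcal W$ and every $1\le k\le c\log(1/h)$, $\mathcal W$-GMRES can stagnate for $k$ steps. This holds for each of the six exact preconditioners, applied on either side.*

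In particular, no choice of field scalings and fixed restart length gives convergence for all meshes and right-hand sides. The three-dimensional footing problem of [1] satisfies the geometric hypothesis.

The proof is given in Appendix A, and its idea is as follows. The balance between $p$ and $w$ in $\|\cdot\|_*$ involves a derivative, so a field scaling can be correct at only one length scale. The junction produces an interval of approximate eigenvalues of the pressure Schur complement at all scales between $h$ and $1$. At a scale where the weights are wrong, a useful GMRES polynomial would have to decouple the fields for this whole interval, and no nonconstant polynomial does so.

The obstruction comes from the preconditioners and not from the matrix $\mathcal A$. To see this, consider the fixed-stress matrix [4, 12],

$$
\mathcal P_F=\begin{pmatrix}A&B^T&0\\0&P_0&-G\\0&G^T&F\end{pmatrix}.
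$$

Since $P_0$ is diagonal, inverting $\mathcal P_F$ also takes one solve with $A$ and one with $H$. The next statement is the usual fixed-stress contraction argument [12, 16], written for residuals.

**Proposition 3.2.** *Let $\mathcal W=\operatorname{diag}(\omega_1I,P_0^{-1},\omega_3I)$, where $\omega_1\lambda_{\min}(A)\ge4/\beta$ and $\omega_3\lambda_{\min}(H)\ge4/\beta$. For both systems and every $K$,*

$$
\|I-\mathcal A\mathcal P_F^{-1}\|_{\mathcal W}^2\le1-\beta/2 .
$$

*Proof.* Let $(u,p,w)=\mathcal P_F^{-1}r$. Then

$$
P_0p=(I-GH^{-1}G^TP_0^{-1})r_2+GH^{-1}r_3,
$$

and $(I-\mathcal A\mathcal P_F^{-1})r=(0,\,BA^{-1}r_1+(P_0-\Sigma)p,\,0)$. By (2.1), the $\mathcal W$-norm of this vector is at most

$$
\|r_1\|_{A^{-1}}+(1-\beta)\|r_2\|_{P_0^{-1}}+\|r_3\|_{H^{-1}}\le\big((1-\beta)^2+\beta/2\big)^{1/2}\|r\|_{\mathcal W}.\qquad∎
$$

With $\mathcal P_F$, therefore, a diagonal field scaling makes even GMRES(1) converge uniformly.

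## 4. Dependence on the Permeability

The equivalence constants between $\|\cdot\|_*$ and the Euclidean norm are unbounded as $K$ varies. We show that on nonobtuse meshes this does not affect the iteration bound for scalar permeabilities. For tensor permeabilities it removes all uniformity.

### 4.1. Scalar Permeability

We first give one weighted estimate that covers all six preconditioners, using the standard resolvent bound for GMRES [17].

**Lemma 4.1.** *There is a real polynomial $\pi$, independent of $h$ and $K$, with $\pi(0)=1$ and $\|\pi(\mathcal P^{-1}\mathcal A)\|_*\le1/2$.*

*Proof.* Let $t>0$. Multiply the block rows of $\mathcal A+t\mathcal P$ by $(1,1,1)$, $((1+t)^2,1+t,1)$, or $(1,1+t,(1+t)^2)$ in the cases $D$, $L$, or $U$. The off-diagonal part becomes skew-symmetric, and the diagonal part dominates $t\mathcal P_D$. Hence $\|(\mathcal T+t)^{-1}\|_*\le C(1+t)^2/t$. Lemma 2.1 also gives $\|\mathcal T^{\pm1}\|_*\le C_0$.

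By Neumann series, there is $\eta>0$, independent of $h$ and $K$, such that the resolvent is uniformly bounded on the boundary and in the complement of

$$
\Delta=\{z\in\mathbb C:\ |z|\le2C_0,\ \operatorname{dist}(z,[-2C_0,0])\ge\eta\}.
$$

The complement of $\Delta$ is connected and contains $0$. Runge's theorem, applied to $1/z$, gives polynomials with $\pi(0)=1$ that are arbitrarily small on $\Delta$. They can be taken real because $\Delta$ is symmetric. The Cauchy integral over $\partial\Delta$ completes the proof. ∎

A mesh is *nonobtuse* if no angle between two faces of an element exceeds $90^\circ$. Meshes of right triangles and Kuhn subdivisions of cubes are examples.

**Theorem 4.2.** *Let the mesh be nonobtuse, and let $K=\kappa_TI$ on each element $T$, with arbitrary constants $\kappa_T>0$. For each exact preconditioner, on either side, and every SPD matrix $\mathcal W$, unrestarted $\mathcal W$-GMRES reduces the residual by a factor $\mathrm{tol}\in(0,1)$ within*

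$$
C\log\frac{\operatorname{cond}(\mathcal W)}{h\cdot\mathrm{tol}}
$$

*steps, where $C$ is independent of the $\kappa_T$. Without the assumptions on the angles and on $K$, the same bound holds with $C$ depending on $K$.*

The last assertion is the norm comparison of [15], and it shows that Theorem 3.1 has the right order. For the first, we view the mixed method as a resistor network, following ideas of [10, 18].

*Proof.* The $L^2$ and Euclidean norms are equivalent up to powers of $h$. For fixed $K$, so is $\|\cdot\|_*$, and powers of $\pi$ prove the last assertion.

For the first assertion, we claim that

$$
\|w\|\le Ch^{1-d}\|\operatorname{div}w\|\qquad\text{for all }w\in\operatorname{range}R. \tag{4.1}
$$

Such a $w$ satisfies $Fw\in\operatorname{range}G^T$, so it minimizes $\|\cdot\|_F$ among discrete velocities with the same divergence $f$. On an element with barycenter $x_T$, write $w=\bar w_T+f_T(x-x_T)/d$. This splitting is $L^2$-orthogonal. The constant vectors $\bar w_T$ therefore minimize $\sum_T\kappa_T^{-1}|T||\bar w_T|^2$, subject to

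$$
\sum_{T\supset e}\Big(|e|\,\bar w_T\cdot n_{e,T}+\frac{|T|f_T}{d+1}\Big)=0\qquad\text{for each face }e\not\subset\overline\Gamma_t. \tag{4.2}
$$

Introduce Lagrange multipliers $\psi_e$, and set $\psi_e=0$ on $\Gamma_t$. Then $\bar w_T=-\kappa_T|T|^{-1}\sum_e\psi_e|e|n_{e,T}$. Since $\sum_e|e|n_{e,T}=0$,

$$
|e|\,\bar w_T\cdot n_{e,T}=\sum_{e'\ne e}c^T_{ee'}(\psi_{e'}-\psi_e),\qquad c^T_{ee'}=-\frac{\kappa_T|e||e'|}{|T|}\,n_{e,T}\cdot n_{e',T}\ge0 .
$$

Consider a nonzero current $c^T_{ee'}(\psi_{e'}-\psi_e)$, and choose $s\ne0$ strictly between $\psi_e$ and $\psi_{e'}$. Sum (4.2) over the faces with $\psi>s$ if $s>0$, or over those with $\psi<s$ if $s<0$. Currents within this set cancel, and the remaining ones all have the same sign. Hence every current is bounded by $\|f\|_{L^1}$. Every face flux of $w$ is then at most $(d+1)\|f\|_{L^1}$, which proves (4.1).

By (2.1), (2.3), and an inverse inequality, $\|(I-\mathcal T)x\|_*\le Ch^{-1}\|x\|$. By (2.3) and (4.1), $\|(I-\mathcal T)x\|\le Ch^{1-d}\|x\|_*$. Neither constant depends on $K$. Therefore

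$$
\|(I-\mathcal T)\,\pi(\mathcal T)^j\,(I-\mathcal T)x\|\le Ch^{-d}2^{-j}\|x\| .
$$

Passing to the $\mathcal W$-norm finishes the proof. ∎

*Remark.* The iteration counts in the jump experiments of [1] stop growing once the jump is large. For exact block solves on nonobtuse meshes, Theorem 4.2 proves that such a ceiling exists in the Euclidean norm.

### 4.2. Tensor Permeability

With anisotropy, a small transfer of fluid can be tied to a large circulation, and (4.1) fails. Many independent circulations then force a long stagnation.

**Theorem 4.3.** *There are $c,h_0>0$, depending only on $\Omega$ and the mesh regularity, with the following property. Let $h\le h_0$, choose one of the six exact preconditioners and a side, and let $\mathcal W$ be any SPD matrix. Then there is a permeability $K$, constant and SPD on each element, for which $\mathcal W$-GMRES can stagnate for $\lfloor cN\rfloor$ steps.*

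GMRES terminates within $N$ steps, so this order is optimal. For the same matrices, Lemma 4.1 gives convergence in a bounded number of steps in the weighted norm.

*Proof.* **Step 1: patches.** Take a vertex ($d=2$) or an edge ($d=3$) at distance at least $Ch$ from the boundary. The elements around it form a cycle in the dual graph, which we call the ring. Choose a dual path $T_0,T_1,T_2,T_3$ such that $T_0,T_1$ are consecutive in the ring and $T_3$ is at dual distance two from the ring. The *patch* consists of the ring, $T_2$, and $T_3$. Its *terminals* are $T_0$ and $T_3$, which share no face.

Let $z$ be the RT0 field with unit flux around the ring, oriented from $T_0$ to $T_1$. Let $w$ be the RT0 field with unit flux along the path. For $\delta>0$, put $\xi=w+\delta^{-1}z$. Then $Gz=0$, and $\operatorname{div}\xi$ is nonzero exactly on the terminals. On every other element of the patch, $\xi$ is a nonzero constant vector. These other elements are connected through faces on which $\xi$ has nonzero flux.

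Patches have diameter $O(h)$. We can therefore choose $m=2k$ patches with disjoint closures, where $k=\lfloor cN\rfloor$. Denote their fields by $w_i,z_i,\xi_i$. The matrix $\mathsf G=(Gw_1,\dots,Gw_m)$ has full column rank and does not depend on $\delta$.

**Step 2: the permeability.** For $t>0$ and $\kappa_i>0$, define

$$
K^{-1}=\begin{cases}\kappa_i^{-1}I&\text{on the terminals of patch }i,\\ \kappa_i^{-1}I+t\,(I-\xi_i\otimes\xi_i/|\xi_i|^2)&\text{on its other elements},\\ (1+t)I&\text{outside the patches.}\end{cases}
$$

Then $H=H_0+tH_1$, with $H_0\succ0$ and $H_1\succeq0$. We claim that $\ker H_1=\operatorname{span}\{\xi_i\}$.

A field in this kernel vanishes outside the patches. On a nonterminal element of patch $i$ it is everywhere parallel to $\xi_i$. Being an RT0 field, it is a constant multiple of $\xi_i$ there, and flux continuity makes the multiple the same throughout the patch. After subtracting these multiples of the $\xi_i$, the field is supported on terminals. Every face of a terminal is shared with a nonterminal element, so the remainder vanishes. This proves the claim.

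The $\xi_i$ are $H_0$-orthogonal. Hence, as $t\to\infty$,

$$
R\to R_\delta=\sum_{i=1}^m\eta_i\,\xi_i\,(Gw_i)^T,\qquad \eta_i^{-1}=\tau\mu_f\kappa_i^{-1}\|\xi_i\|^2+\|Gw_i\|_{P_0^{-1}}^2 .
$$

For every $\delta$, a choice of $\kappa_i$ attains any prescribed value $0<\eta_i<\|Gw_i\|_{P_0^{-1}}^{-2}$. Let $\mathsf D=\operatorname{diag}(\eta_i)$, and let $\mathcal T_\delta$ be the limit of $\mathcal T$.

**Step 3: eigenvectors.** We seek eigenvectors $(u,p,\sum_i a_i\xi_i)$ of $I-\mathcal T_\delta$ with a small real eigenvalue $\nu\ne0$. Eliminating $u$ and $p$ from (2.3), or from its triangular variants, leaves

$$
\nu a=\mathsf D\,\Gamma(\nu)a,\qquad \Gamma(\nu)=\mathsf G^T\big(P_0^{-1}+\Xi(\nu)\big)\mathsf G, \tag{4.3}
$$

where

$$
\Xi(\nu)=\begin{cases}\nu\,(P-\Sigma-\nu P)^{-1}&\text{for }\mathcal P_L,\ \mathcal P_U,\\ (P-E-\nu P-\nu^{-1}BA^{-1}B^T)^{-1}&\text{for }\mathcal P_D.\end{cases}
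$$

Neither (4.3) nor the formulas for $u$ and $p$ involve $\delta$.

In the triangular cases, $\Xi(\nu)\to0$ as $\nu\to0$, because $P-\Sigma\succ0$. In the diagonal case, split the pressure space into $\ker B^T$ and its orthogonal complement. Then $\Xi(\nu)$ tends to the inverse of the compression of $P-E\succ0$ to $\ker B^T$, extended by zero. In all cases the rational function $\Gamma$ is analytic at $0$, and $\Gamma(0)\succ0$.

Choose a positive diagonal matrix $\mathsf D_0$ such that $\mathsf D_0\Gamma(0)$ has simple eigenvalues. By the min-max principle, it suffices that the ratios of consecutive entries exceed $\operatorname{cond}\Gamma(0)$. Put $\mathsf D=s\mathsf D_0$ and $\nu=s\hat\nu$, and apply the implicit function theorem at $s=0$. For small $s>0$, equation (4.3) has $m$ distinct positive roots $\nu_l$ with linearly independent vectors $a^l$. Fix such an $s$, and set

$$
x_l=\Big(u_l,\ p_l,\ \sum_ia^l_iw_i\Big),\qquad y_l=\Big(0,\ 0,\ \sum_ia^l_iz_i\Big).
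$$

These $2m$ vectors are linearly independent and do not depend on $\delta$. The vector $x_l+\delta^{-1}y_l$ is an eigenvector of $\mathcal T_\delta$ with eigenvalue $1-\nu_l$. Also $\mathcal T_\delta y_l=y_l$, since $Gz_i=0$.

**Step 4: stagnation.** Let $q$ be as in Lemma 2.2. Then

$$
q(\mathcal T_\delta)x_l=q(1-\nu_l)x_l+\delta^{-1}\big(q(1-\nu_l)-q(1)\big)y_l .
$$

On $\mathcal V=\operatorname{span}\{x_l,y_l\}$, the operators $\delta\,q(\mathcal T_\delta)$ therefore converge as $\delta\to0$ to an operator $\mathcal N_q$ with $\mathcal N_q^2=0$. The polynomial $q-q(1)$ has at most $k-1$ roots other than $1$, so $\operatorname{rank}\mathcal N_q\ge k+1$. If $v\in\mathcal V$ is $\mathcal W$-orthogonal to $\ker\mathcal N_q$, then

$$
\langle\mathcal N_q(v-\mathcal N_qv),\,v-\mathcal N_qv\rangle_{\mathcal W}=-\|\mathcal N_qv\|_{\mathcal W}^2 .
$$

The limiting form is thus negative definite on a subspace of dimension $k+1$. This is an open condition, and normalized polynomials $q$ form a compact set. Taking first $\delta$ small and then $t$ large gives the hypothesis of Lemma 2.2 for the actual matrix $\mathcal T$. ∎

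## 5. Conclusions

The uniform convergence bounds of [1] do not extend to the Euclidean inner product. When the clamped and traction boundaries form a junction, no scaling of the fields removes a logarithmic dependence on $h$. On nonobtuse meshes, jumps in a scalar permeability do not increase this order. For general tensor permeabilities, every inner product that is independent of $K$ needs a number of steps proportional to $N$ in the worst case.

These results do not contradict the experiments in [1]. Our right-hand sides depend on the mesh, the constant in Theorem 3.1 may be small, and we give no bound on the anisotropy needed in Theorem 4.3. We have not treated inner solves with a fixed tolerance, scalar permeabilities of unbounded contrast on obtuse meshes, or diagonal scalings that both depend on $K$ and vary strongly within a field.

## Appendix A. Proof of Theorem 3.1

In this appendix, constants may depend on $K$ and $\kappa_0$, but not on $k\ge1$. Polynomial factors in $k$ are absorbed into $C^k$. For a polynomial $g$, let $\|g\|_{\rm c}$ be the largest modulus of its coefficients.

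Let $V$ be the space of $H^1$ vector fields vanishing on $\Gamma_c$. We use the following regularity result for mixed boundary value problems [6]. There is $\gamma\in(0,1/2)$ such that, if $v\in V$ satisfies $a(v,\psi)=(f,\psi)+(\phi,\operatorname{div}\psi)$ for all $\psi\in V$, then

$$
\|v\|_{1+\gamma}\le C(\|f\|+\|\phi\|_\gamma).
$$

Since $\gamma<1/2$, we have $H^\gamma=[L^2,H_0^1]_\gamma$, and first derivatives map $H^{1-\gamma}$ boundedly into $H^{-\gamma}=(H^\gamma)'$.

For $\phi\in L^2$, define $U\phi\in V$ and $S\phi\in L^2$ by

$$
a(U\phi,\psi)=-\alpha(\phi,\operatorname{div}\psi)\quad(\psi\in V),\qquad S\phi=-c_p\alpha\operatorname{div}U\phi .
$$

The operator $S$ is bounded and self-adjoint, because $(S\phi,\phi')=c_p\,a(U\phi,U\phi')$. Regularity and duality give

$$
\|U\phi\|_{1+\gamma}+\|S\phi\|_\gamma\le C\|\phi\|_\gamma,\qquad \|U\phi\|+\|S\phi\|_{-\gamma}\le C\|\phi\|_{-\gamma}. \tag{A.1}
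$$

### A.1. Approximate Eigenfunctions at the Junction

Near some point of the junction, taken as the origin, $\Omega$ is a wedge $0<\theta<\theta_0<2\pi$ in polar or cylindrical coordinates. The side $\theta=0$ lies in $\Gamma_c$, and the side $\theta=\theta_0$ lies in $\Gamma_t$. For Dirichlet conditions, corners are known to create an interval of essential spectrum of the Stokes Schur complement [5]. We need a quantitative analogue for the junction.

**Lemma A.1.** *There are a compact interval $\mathcal I$ of positive length and constants $\epsilon_0,L_0$ with the following property. For $\sigma\in\mathcal I$, $0<\epsilon\le\epsilon_0$, and $L\ge L_0$, there is a real function $\phi$ supported in $\{|x|\le\epsilon\}$ such that*

$$
\|\phi\|=1,\qquad\|(S-\sigma)\phi\|\le C/L,\qquad\|\phi\|_1\le Ce^{2L}/\epsilon .
$$

*Proof.* For $\varkappa\in[-\frac12,-\frac14]$, define $\lambda'$ by $\lambda'+\mu=2\mu/(\varkappa-1)$, and put $\sigma=c_p\alpha^2/(\lambda-\lambda')$. These values of $\sigma$ form $\mathcal I$. Let $a'$ be the elasticity form with $\lambda'$ in place of $\lambda$.

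We use the Kolosov–Muskhelishvili formulas [13]. For holomorphic functions $f,g$ of $z=re^{i\theta}$, set

$$
u_1+iu_2=\varkappa f-z\overline{f'}-\bar g,\qquad \Psi=f+z\overline{f'}+\bar g .
$$

Differentiation shows that $\operatorname{div}u=2(\varkappa-1)\operatorname{Re}f'$. It also shows that the $a'$-traction for a unit normal $n\in\mathbb C$ is $-2i\mu$ times the derivative of $\Psi$ in the direction $in$. These identities do not require $a'$ to be positive. Thus the stress is divergence free, and the traction vanishes on any ray where $\Psi=0$.

Take $f=z^{it}+bz^{-it}$ and $g=b_1z^{it}+b_2z^{-it}$, with $t>0$. We require $u=0$ on $\theta=0$ and $\Psi=0$ on $\theta=\theta_0$. Comparing coefficients of $r^{\pm it}$, this means that

$$
\bar b_2=\kappa e^{-2t\theta}-it\bar be^{2i\theta},\qquad \bar b_1=\kappa be^{2t\theta}+ite^{2i\theta}
$$

for both $(\theta,\kappa)=(0,\varkappa)$ and $(\theta,\kappa)=(\theta_0,-1)$. These conditions are compatible if

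$$
b=-\frac{it(1-e^{2i\theta_0})}{\varkappa+e^{2t\theta_0}},\qquad \varkappa^2+2\varkappa\cosh(2t\theta_0)+1+4t^2\sin^2\theta_0=0 .
$$

The last expression equals $(1+\varkappa)^2>0$ at $t=0$ and tends to $-\infty$ as $t\to\infty$. It therefore has a root, which lies in a compact subset of $(0,\infty)$ independent of $\varkappa$.

The resulting field satisfies $|\nabla^ju|\le Cr^{-j}$ for $j=0,1,2$, and

$$
\operatorname{div}u=2(\varkappa-1)\,r^{-1}\operatorname{Re}\Big[it\,r^{it}\big(e^{-(t+i)\theta}+\bar be^{(t+i)\theta}\big)\Big].
$$

The two exponentials are linearly independent. Hence the integral of $|\operatorname{div}u|^2$ over one period in $\log r$ is at least some $c>0$. If $d=3$, we use the field $(u_1,u_2,0)$, which satisfies the same equation and boundary conditions.

Let $\chi_0\in C_c^\infty(1,2)$ equal $1$ on $[\frac43,\frac53]$. Put $\chi=\chi_0(L^{-1}\log(\epsilon/r))$, multiplied by $\chi_0(\frac32+x_3/\epsilon)$ if $d=3$. On its support, $\epsilon e^{-2L}\le r\le\epsilon e^{-L}\le\epsilon/L$, so $|\nabla\chi|\le C/(Lr)$ and $|\nabla^2\chi|\le C/r^2$. For $\phi=\operatorname{div}(\chi u)$ and $L\ge L_0$, we obtain

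$$
\int_{\operatorname{supp}\chi}r^{-2}\,dx\le CL\epsilon^{d-2}\le C\|\phi\|^2,\qquad \|\phi\|_1\le Ce^{2L}\epsilon^{-1}\|\phi\| .
$$

For $\psi\in V$, integration by parts gives $a'(u,\chi\psi)=0$. The Poincaré inequality in $\theta$ gives $\|\psi/r\|_{L^2(\operatorname{supp}\chi)}\le C\|\psi\|_1$. Consequently,

$$
|a'(\chi u,\psi)|\le C\int|\nabla\chi|\big(|u||\nabla\psi|+|\nabla u||\psi|\big)\le\frac CL\|\phi\|\,\|\psi\|_1 .
$$

Now $a'(\chi u,\psi)=a(v,\psi)$ for $v=\chi u+\alpha^{-1}(\lambda-\lambda')U\phi$. Korn's inequality yields $\|v\|_1\le C\|\phi\|/L$. Since $\operatorname{div}v=\phi-\sigma^{-1}S\phi$, normalizing $\phi$ proves the lemma. ∎

**Lemma A.2.** *Let $g$ be a real polynomial of degree at most $k+2$, and let $0<\epsilon\le\epsilon_0$. There is a real subspace of $H^1$ of dimension $k+1$ on which*

$$
\|\phi\|_{-\gamma}\le C\epsilon^\gamma\|\phi\|,\qquad\|\phi\|_\gamma\le C^k\epsilon^{-\gamma}\|\phi\|,\qquad\|g(S)\phi\|\ge C^{-k}\|g\|_{\rm c}\|\phi\| .
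$$

*Proof.* Place $n=3k+4$ intervals in $\mathcal I$, with lengths and gaps equal to $|\mathcal I|/(2n)$. Take one point from each of any $k+3$ of them. The coefficients of the Lagrange basis polynomials for these points are bounded by

$$
\max_j\frac{C^k(2n/|\mathcal I|)^{k+2}}{j!\,(k+2-j)!}\le C^k .
$$

Hence $|g|\ge C^{-k}\|g\|_{\rm c}$ throughout all but at most $k+2$ of the intervals. Keep $2k+2$ intervals with this property.

Apply Lemma A.1 at their midpoints, with $L$ a sufficiently large fixed multiple of $k$. Write the resulting functions as $\phi_l=\psi_l+\rho_l$, where $\psi_l$ is the spectral projection of $\phi_l$ for $S$ and the $l$th interval. Then $\|\rho_l\|\le Cn/L\le1/10$, and the $\psi_l$ are mutually orthogonal.

The map $b\mapsto\sum_l b_l\rho_l$ has squared Hilbert–Schmidt norm at most $(2k+2)/100$. Its norm is therefore at most $\sqrt2/10$ on a subspace of dimension $k+1$. For $b$ in that subspace, $\phi=\sum_l b_l\phi_l$ has norm at most $1.2|b|$, and its spectral projection for the union of the kept intervals has norm at least $0.8|b|$. This proves the dimension claim and the third inequality.

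The second inequality follows by interpolation from $\|\phi\|_1\le C^k\epsilon^{-1}\|\phi\|$. The first follows from the support of $\phi$, Hölder's inequality, and the embedding $H^\gamma\subset L^{2d/(d-2\gamma)}$. ∎

### A.2. Reduction to a Three-by-Three Matrix

Let $c_0=c_p/M$, and define

$$
\mathsf A(s)=\begin{pmatrix}1&1&0\\-s&c_0&-1\\0&1&0\end{pmatrix}.
$$

Let $\mathsf P_D=I$, and obtain $\mathsf P_L$ or $\mathsf P_U$ by adding to $I$ the strictly lower or strictly upper triangle of $\mathsf A$. The matrices $\mathsf T=\mathsf P^{-1}\mathsf A$ are $\mathsf T_D=\mathsf A$ and

$$
\mathsf T_L=\begin{pmatrix}1&1&0\\0&s+c_0&-1\\0&1-s-c_0&1\end{pmatrix},\qquad
\mathsf T_U=\begin{pmatrix}1+s&-c_0&1\\-s&1+c_0&-1\\0&1&0\end{pmatrix}.
$$

Let $I_h$ be the Scott–Zhang interpolant into $V_{h,1}$, and let $\Pi_{RT}$ be the Raviart–Thomas interpolant. For $\phi\in H^\gamma$, put

$$
J_1\phi=I_hUS\phi,\qquad J_2\phi=\Pi S\phi,\qquad J_3\phi=\frac\alpha\tau\Pi_{RT}U\phi,\qquad [\phi]_h=\|\phi\|_{-\gamma}+h^\gamma\|\phi\|_\gamma .
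$$

For a triple $\Phi$, let $J\Phi=(J_1\phi_1,J_2\phi_2,J_3\phi_3)$ and $[\Phi]_h=\sum_i[\phi_i]_h$. By (A.1) and the usual interpolation estimates,

$$
[S\phi]_h\le C[\phi]_h,\qquad\|J\Phi\|_*\le C\|\Phi\|,\qquad\|J_1\phi\|+\|J_3\phi\|\le C[\phi]_h . \tag{A.2}
$$

**Lemma A.3.** *For both systems and every polynomial $q$ of degree at most $k$,*

$$
\|q(\mathcal T)J\Phi-J\,q(\mathsf T(S))\Phi\|_*\le C^k\|q\|_{\rm c}[\Phi]_h .
$$

*Proof.* Write $\approx$ for equality up to $C[\phi]_h$ in the appropriate dual norm, which is induced by $A^{-1}$, $P^{-1}$, or $H^{-1}$. We claim that

$$
AJ_1\phi\approx B^TJ_2\phi,\qquad BJ_1\phi\approx P_0J_2S\phi,\qquad L_bJ_2\phi\approx0,
$$

$$
GJ_3\phi=P_0J_2\phi,\qquad FJ_3\phi\approx0,\qquad HJ_3\phi\approx G^TJ_2\phi .
$$

The second line follows from $\operatorname{div}\Pi_{RT}=\Pi\operatorname{div}$, the last bound in (A.2), and the definition of $H$.

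For the first line, put $\psi=S\phi$ and $u=U\psi$. Then $\|u-I_hu\|_1+\|\psi-\Pi\psi\|\le Ch^\gamma\|\phi\|_\gamma$. Together with the definitions of $U$ and $S$, this proves the claim for the full bubble system.

For the eliminated system, every $v_b\in V_b$ satisfies $\|\nabla v_b\|_{-\gamma}\le C\|v_b\|_{1-\gamma}\le Ch^\gamma\|v_b\|_1$. Since $\nabla u$ and $\psi$ lie in $H^\gamma$, the same interpolation estimate gives

$$
|a(I_hu,v_b)|+|(\Pi\psi,\operatorname{div}v_b)|\le Ch^\gamma\|\phi\|_\gamma\|v_b\|_1 .
$$

Thus $A_{bl}J_1\phi$ and $B_b^TJ_2\phi$ have $D_{bb}^{-1}$-norm at most $C[\phi]_h$. Every term added by the elimination is a bounded operator applied to one of these two vectors. This proves the claim.

With $\mathcal F=\operatorname{diag}(B^TJ_2,P_0J_2,G^TJ_2)$, the claim says that $\mathcal AJ\Phi\approx\mathcal F\mathsf A(S)\Phi$ and $\mathcal PJ\Phi\approx\mathcal F\mathsf P(S)\Phi$. Apply the second relation to $\mathsf T(S)\Phi$, subtract, and use Lemma 2.1. This gives

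$$
\|\mathcal TJ\Phi-J\mathsf T(S)\Phi\|_*\le C[\Phi]_h .
$$

The lemma follows by telescoping, since $\|\mathcal T\|_*\le C$ and $[\mathsf T(S)\Phi]_h\le C[\Phi]_h$. ∎

The next lemma says that no nonconstant polynomial decouples the fields.

**Lemma A.4.** *Let $q(0)=0$, $\deg q\le k$, and $\|q\|_{\rm c}=1$. Each row of $\mathsf X(s)=q(\mathsf T(s))$, and also its second column, contains an off-diagonal entry with $\|\mathsf X_{ij}\|_{\rm c}\ge C^{-k}$.*

*Proof.* Direct multiplication shows that $z\ne0$ is an eigenvalue of $\mathsf T(s(z))$, with the following right and left eigenvectors $v$ and $y$.

| | $s(z)$ | $v$ | $y$ |
|---|---|---|---|
| $D$ | $(1-z)(z+z^{-1}-c_0)$ | $(z,\ z(z-1),\ z-1)$ | $(z+z^{-1}-c_0,\ 1,\ -z^{-1})$ |
| $L$ | $z+z^{-1}-1-c_0$ | $(z,\ z(z-1),\ -(z-1)^2)$ | $(0,\ 1-z,\ 1)$ |
| $U$ | $z+z^{-1}-1-c_0$ | $(-z,\ z,\ 1)$ | $(s(z),\ z^{-1}-c_0,\ 1-z^{-1})$ |

In each case $s$ has a simple pole at $0$. Fix $r_0>0$ so that $s,v_1,v_2,v_3,y_2$ have no zeros in $0<|z|\le r_0$.

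Suppose that the off-diagonal entries of the chosen row or column have coefficient norm at most $\eta$. Let $f(s)=\sum_{n\le k}f_ns^n$ be its diagonal entry. The relation $\mathsf Xv=q(z)v$, or $y^T\mathsf X=q(z)y^T$, gives

$$
|f(s(z))-q(z)|\le C^k\eta\qquad\text{for }|z|=r_0 .
$$

For $n\ge1$, the function $q\,s^{-n-1}s'$ is holomorphic in the disc. The image of the circle under $s$ has winding number $-1$ about the origin. Therefore

$$
f_n=-\frac1{2\pi i}\oint_{|z|=r_0}\big(f(s(z))-q(z)\big)\frac{s'(z)}{s(z)^{n+1}}\,dz,
$$

and $|f_n|\le C^k\eta$ for $1\le n\le k$. It follows that $|q(z)-f_0|\le C^k\eta$ on the circle. Cauchy's estimates for the nonconstant coefficients of $q$ give $1\le C^k\eta$. ∎

### A.3. Completion of the Proof

*Proof of Theorem 3.1.* The map $\mathcal W\mapsto\mathcal J\mathcal W^{-1}\mathcal J$ preserves field scalings, so we may assume left preconditioning. Write

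$$
\langle x,y\rangle_{\mathcal W}=\sum_{i=1}^3\omega_i\langle x_i,y_i\rangle_i,
$$

where $\omega_i>0$ and each $\langle\cdot,\cdot\rangle_i$ induces a norm uniformly equivalent to the $L^2$ norm. We verify the hypothesis of Lemma 2.2. Let $q$ be real and normalized as in Lemma A.4, and put $X=q(\mathcal T)$, so that $\|X\|_*\le C^k$.

**Step 1: transfer between two fields.** Take $i\ne j$ such that $\mathsf X_{ij}$ satisfies the bound of Lemma A.4, and assume $h^{1/2}\le\epsilon\le\epsilon_0$. Let $g=s^2\mathsf X_{ij}$ if $i=1$, and $g=s\mathsf X_{ij}$ otherwise. Let $\phi$ be a unit vector in the subspace of Lemma A.2. Then $[\phi]_h\le C^k\epsilon^\gamma$.

Let $x$ have component $J_j\phi$ in field $j$, and let $y$ have component $(Xx)_i$ in field $i$, with all other components zero. By (A.2),

$$
\|x\|_*\le C,\qquad\|y\|_*\le C^k,\qquad \|x\|\le C^k\epsilon^\gamma\quad\text{if }j\ne2 . \tag{A.3}
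$$

Let $\hat y$ be $-c_p\alpha\operatorname{div}y_1$, $y_2$, or $-c_p\tau\operatorname{div}y_3$, for $i=1$, $2$, or $3$ respectively. Put $\psi=g(S)\phi$. Lemma A.3 and the definition of $J_i$ give $\|\hat y-\psi\|\le C^k\epsilon^\gamma$. Lemma A.2 and (A.1) give $\|\psi\|\ge C^{-k}$ and $\|\psi\|_\gamma\le C^k\epsilon^{-\gamma}\|\psi\|$. Hence, if $\epsilon\le C_1^{-k}$ with $C_1$ large,

$$
\|\hat y-\psi\|\le\tfrac14\|\psi\| .
$$

For $i=2$, this gives $\|y\|\ge C^{-k}$.

For $i\ne2$, we use $H^\gamma=[L^2,H_0^1]_\gamma$. For each $\ell>0$ there is $\psi_\ell\in H_0^1$ with

$$
\|\psi-\psi_\ell\|+\ell\|\psi_\ell\|_1\le C\ell^\gamma\|\psi\|_\gamma .
$$

Choose $\ell=C^{-k}\epsilon$ so that the right side is at most $\|\psi\|/4$. Integration by parts yields

$$
\tfrac14\|\psi\|^2\le(\hat y,\psi_\ell)\le C\|y\|\,\|\psi_\ell\|_1\le C\ell^{-1}\|y\|\,\|\psi\| .
$$

We have shown that $\|y\|\ge b$, where $b=C^{-k}$ if $i=2$ and $b=C^{-k}\epsilon$ otherwise.

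**Step 2: negative directions.** For $0<t\le1$, the block diagonal form of $\mathcal W$ gives

$$
\begin{aligned}
\langle X(x-ty),x-ty\rangle_{\mathcal W}
&=\omega_j\langle(X(x-ty))_j,x_j\rangle_j-t\omega_i\langle y_i,y_i\rangle_i+t^2\omega_i\langle(Xy)_i,y_i\rangle_i\\
&\le C^k\omega_j\|x\|-\omega_i\,(ctb^2-C^kt^2).
\end{aligned}
$$

Here we used (A.3) and $\|\cdot\|\le C\|\cdot\|_*$. Take $t=C^{-k}b^2$ with $C$ large. The right side is then at most $C^k\omega_j\|x\|-C^{-k}b^4\omega_i$. Since $t$ does not depend on $\phi$, the vector $x-ty$ is linear in $\phi$.

Consequently there is $C_2>1$ with the following property. The form $\langle X\cdot,\cdot\rangle_{\mathcal W}$ is negative definite on a subspace of dimension $k+1$ whenever $h^{1/2}\le\epsilon\le C_2^{-k}$ and either

$$
\text{(a)}\ \ i=2\ \text{ and }\ \epsilon^\gamma\omega_j\le C_2^{-k}\omega_2,\qquad\text{or}\qquad\text{(b)}\ \ \omega_j\le C_2^{-k}\epsilon^4\omega_i .
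$$

**Step 3: choice of the fields and the scale.** Put $\Lambda=C_2^{5k}$. With $\epsilon=C_2^{-11k/\gamma}$, the inequality in (a) reads $\omega_j\le\Lambda^2\omega_2$. With $\epsilon=C_2^{-k}$, condition (b) reads $\omega_i\ge\Lambda\omega_j$. Both values of $\epsilon$ are allowed when $h\le C_2^{-22k/\gamma}$, that is, when $k\le c\log(1/h)$. There are three cases.

1. If $\omega_1,\omega_3\le\Lambda^2\omega_2$, take the entry that Lemma A.4 provides in row 2, and use (a).
2. If $\omega_1,\omega_3\ge\Lambda\omega_2$, take the entry that it provides in column 2, and use (b).
3. Otherwise one of these two weights, say $\omega_i$, exceeds $\Lambda^2\omega_2$, and the other is below $\Lambda\omega_2$. Then $\omega_i\ge\Lambda\omega_j$ for both $j\ne i$. Take the entry that Lemma A.4 provides in row $i$, and use (b).

The hypothesis of Lemma 2.2 therefore holds for every $q$, and the theorem follows. ∎

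## References

[1] J. H. Adler, F. J. Gaspar, X. Hu, P. Ohm, C. Rodrigo, and L. T. Zikatanov, *Robust preconditioners for a new stabilized discretization of the poroelastic equations*, SIAM J. Sci. Comput., 42 (2020); arXiv:1905.10353.

[2] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[3] X.-C. Cai and J. Zou, *Some observations on the $l^2$ convergence of the additive Schwarz preconditioned GMRES method*, Numer. Linear Algebra Appl., 9 (2002).

[4] N. Castelletto, J. A. White, and M. Ferronato, *Scalable algorithms for three-field mixed finite element coupled poromechanics*, J. Comput. Phys., 327 (2016).

[5] M. Costabel, M. Crouzeix, M. Dauge, and Y. Lafranche, *The inf-sup constant for the divergence on corner domains*, Numer. Methods Partial Differential Equations, 31 (2015).

[6] R. Haller-Dintelmann, H. Meinlschmidt, and W. Wollner, *Higher regularity for solutions to elliptic systems in divergence form subject to mixed boundary conditions*, Ann. Mat. Pura Appl., 198 (2019).

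[7] Q. Hong and J. Kraus, *Parameter-robust stability of classical three-field formulation of Biot's consolidation model*, Electron. Trans. Numer. Anal., 48 (2018).

[8] J. J. Lee, K.-A. Mardal, and R. Winther, *Parameter-robust discretization and preconditioning of Biot's consolidation model*, SIAM J. Sci. Comput., 39 (2017).

[9] D. Loghin and A. J. Wathen, *Analysis of preconditioners for saddle-point problems*, SIAM J. Sci. Comput., 25 (2004).

[10] L. D. Marini, *An inexpensive method for the evaluation of the solution of the lowest order Raviart–Thomas mixed method*, SIAM J. Numer. Anal., 22 (1985).

[11] P. Matalon and N. Spillane, *Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES*, arXiv:2506.17193, 2025.

[12] A. Mikelić and M. F. Wheeler, *Convergence of iterative coupling for coupled flow and geomechanics*, Comput. Geosci., 17 (2013).

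[13] N. I. Muskhelishvili, *Some Basic Problems of the Mathematical Theory of Elasticity*, Noordhoff, 1953.

[14] C. Rodrigo, X. Hu, P. Ohm, J. H. Adler, F. J. Gaspar, and L. T. Zikatanov, *New stabilized discretizations for poroelasticity and the Stokes' equations*, Comput. Methods Appl. Mech. Engrg., 341 (2018); arXiv:1706.05169.

[15] M. Sarkis and D. B. Szyld, *Optimal left and right additive Schwarz preconditioning for minimal residual methods with Euclidean and energy norms*, Comput. Methods Appl. Mech. Engrg., 196 (2007).

[16] E. Storvik, J. W. Both, K. Kumar, J. M. Nordbotten, and F. A. Radu, *On the optimization of the fixed-stress splitting for Biot's equations*, Internat. J. Numer. Methods Engrg., 120 (2019).

[17] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, 2005.

[18] S. A. Vavasis, *Stable finite elements for problems with wild coefficients*, SIAM J. Numer. Anal., 33 (1996).

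[19] *Convergence of GMRES for preconditioned weakly T-coercive operator equations with an application to operator preconditioning*, arXiv:2612.08715, 2026.
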